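# Short Proofs of the Guarantees for Contextual Budget Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Food rescue platforms must decide how many volunteers to notify about a donation from each region. Tang, Raman, Fang and Shi model this decision as a Contextual Budget Bandit and give two main theorems. Their fast heuristic, COcc, has asymptotic approximation ratio at most $5/6$, and their search algorithm, Mitosis, finds the optimal budget allocation with logarithmic regret. We give a short, self-contained proof of each. For the first, we make all arms move in lockstep, which removes the asymptotic analysis and improves $5/6$ to $0$. For the second, we replace a reduction to UCB1 and a case analysis by one inequality that holds on every run.

## 1 Introduction

A food rescue platform relies on volunteers to carry surplus food to people who need it. Volunteers are easier to find in some regions than in others, so it is natural to let the number of notifications depend on the region. Tang et al. (2025) formalize this idea as the Contextual Budget Bandit (CBB), a restless bandit whose budget varies with a random context.

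Their theory rests on two results. Their Theorem 2 says that reading the budgets off a linear program, as COcc does, can lose a sixth of the optimal reward. Its proof uses binomial concentration to derive limiting dynamics for the fraction of active arms, and then solves for a stationary distribution. Their Theorem 3 says that Mitosis has regret $O(\sum \log T/\Delta)$, where the sum covers only the allocations it has tried. Its proof imports the analysis of UCB1 and argues separately that the optimal allocation is eventually tried.

This paper makes three contributions. (1) We compute COcc's ratio exactly, at every scale, on an instance where an arm's state is just the previous context (Theorem 1). The ratio can be $5/6$ or arbitrarily small. The same instance also yields their Theorem 1, on uniform budgets. (2) We prove the regret bound for Mitosis with explicit constants, without citing any bandit theorem (Theorem 2). (3) We clarify what that bound needs from the simulation noise. Under finite variance, the assumption Tang et al. state, it holds almost surely. In expectation it holds under the light-tail hypothesis of UCB1, which their proof uses implicitly, and we show that it can fail without that hypothesis.

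## 2 Related Works

**Contextual Budget Bandit.** The model, both algorithms and both original theorems are due to Tang et al. (2025), whose proofs are the only earlier ones we know. The scaling regime goes back to Weber and Weiss (1990). Brown and Zhang (2022) study relaxations of dynamic programs whose components share a random signal. From the example of Tang et al. we keep two ideas: COcc loses by leaving budget unspent, and a better policy puts the whole budget on one context. Our change is to make the state independent of the actions.

**Upper confidence bounds.** Our counting step is the standard optimism argument of Auer et al. (2002), in the "clean event" form presented by Slivkins (2019). Sharma et al. (2020) study bandits with known bounds on the means. Cowan and Katehakis (2015) obtain almost-sure regret bounds from the law of the iterated logarithm. Our point is that the optimism argument applies directly to Mitosis, whether or not the optimal allocation has been tried.

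## 3 Preliminary Background

A CBB has $N$ arms, each with a state $s\in\{0,1\}$ (inactive or active) and an action $a\in\{0,1\}$ (idle or pull). At step $t$, a context $k^t\in[K]$ is drawn independently of the past and equals $k$ with probability $f_k>0$. The policy sees the states and the context, and then acts. In context $k$, arm $i$ earns $r_i(s,a;k)$ and moves to state $s'$ with probability $P_i[s\to s'\mid a,k]$.

A policy commits to an *allocation* $b=(B_1,\dots,B_K)$ with $\sum_k f_kB_k\le B$, and pulls at most $B_k$ arms in context $k$. Its reward is its long-run expected reward per step. We write $\mathrm{OPT}$ for the best such reward.

**Definition 3.1 (Occupancy-measure LP).** Maximize $\sum_{i,s,a,k}x_i(s,a;k)\,r_i(s,a;k)$ over $x\ge0$, subject to

$$\sum_a x_i(s',a;k')=f_{k'}\sum_{s,a,k}P_i[s\to s'\mid a,k]\,x_i(s,a;k)\qquad\forall i,s',k',\tag{1}$$

$$\sum_{s,a,k}x_i(s,a;k)=1\qquad\forall i,\tag{2}$$

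$$\sum_{i,s,k}x_i(s,1;k)\le B.\tag{3}$$

Given an optimal solution $x^\star$, the *occupancy index* of arm $i$ in state $s$ and context $k$ is

$$r_i(s,1;k)\,\frac{x_i^\star(s,1;k)}{x_i^\star(s,0;k)+x_i^\star(s,1;k)}.$$

## 4 Guarantees for Contextual Budget Bandits

### 4.1 The COcc Policy and its Suboptimality

**Definition 4.1 (COcc).** COcc sets $B_k=\frac1{f_k}\sum_{i,s}x^\star_i(s,1;k)$. In context $k$ it pulls up to $B_k$ arms of positive occupancy index, highest first.

The *$\rho$-scaled* version of an instance has $\rho$ copies of each arm and $\rho$ times the budget. COcc's asymptotic approximation ratio is the infimum, over instances, of the limit of $\mathrm{Reward}(\mathrm{COcc})/\mathrm{OPT}$ as $\rho\to\infty$.

**Theorem 1.** *Let $m\ge2$ be an integer, let $p=1/m$, and let $0<v\le1$. There is a two-context instance on which, at every scale $\rho$,*

$$\frac{\mathrm{Reward}(\mathrm{COcc})}{\mathrm{OPT}}=p+(1-p)v .$$

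*For $m=2$ and $v=2/3$ the ratio is $5/6$. For $v=1/m$ it is less than $2/m$, so COcc has no positive asymptotic approximation ratio.*

*Proof.* Take $m$ identical arms and budget $1$, so that $B=pN$ at every scale. Let $(f_1,f_2)=(p,1-p)$. Whatever the actions, context 1 makes every arm active at the next step, and context 2 makes every arm inactive. Pulling an active arm in context $k$ earns $v_k$, where $(v_1,v_2)=(1,v)$. All other rewards are zero.

**The allocation of COcc.** Summing (1) over $s'$ and using (2) gives $\sum_{s,a}x_i(s,a;k)=f_k$. Then (1) with $s'=1$ reads

$$x_i(1,0;k)+x_i(1,1;k)=pf_k .$$

The objective is $\sum_{i,k}v_k\,x_i(1,1;k)$, so the best possible choice is $x_i(1,1;k)=pf_k$ for all $i,k$. This uses the whole budget $pN$ in (3), which forces $x_i(0,1;k)=0$ and $x_i(0,0;k)=(1-p)f_k$. The resulting point satisfies (1)–(3), so it is the unique optimum. Hence COcc uses the allocation $(B,B)$, and active arms have positive index.

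**The rewards.** At any step $t\ge2$, all arms are active if $k^{t-1}=1$, and none is active otherwise. The first event has probability $p$ and is independent of $k^t$. A policy with allocation $(B_1,B_2)$ therefore has reward at most

$$p\,\bigl(pB_1+(1-p)vB_2\bigr),\tag{4}$$

with equality if it spends its full quota whenever the arms are active. So COcc earns $pB\,(p+(1-p)v)$. Since $v\le1$, expression (4) is at most $pB$ for every feasible allocation, and the feasible allocation $(N,0)$ earns $pB$. Thus $\mathrm{OPT}=pB$. ∎

**Remark.** By (4), no policy with the uniform allocation $(B,B)$ beats COcc on this instance. With $\rho=1$ and $v=1/N$, every such policy loses a factor of more than $N/2$. This includes the vanilla Whittle policy, and so proves Theorem 1 of Tang et al.

### 4.2 Finding the Optimal Budget Allocation

Let $\mathcal B_0=\{b\in\{0,\dots,N\}^K:\sum_kf_kB_k\le B\}$; a quota above $N$ could never be spent. For $b\in\mathcal B_0$, let $\mu(b)$ be the reward of the policy that pulls the $B_k$ arms of highest occupancy index in context $k$. Write $\mu^\star=\max_b\mu(b)$, $\Delta(b)=\mu^\star-\mu(b)$ and $\Delta_{\max}=\max_b\Delta(b)$.

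**Definition 4.2 (LP bound and oracle).** $\mathrm{LP}(b)$ is the value of the occupancy-measure LP with the added constraints $\sum_{i,s}x_i(s,1;k)=f_kB_k$ for all $k$. *Pulling* the allocation $b$ means calling a simulation oracle. The $n$th pull of $b$ returns $\mu(b)+\epsilon_{b,n}$, where $\epsilon_{b,1},\epsilon_{b,2},\dots$ are i.i.d. with mean zero and finite variance.

The policy that defines $\mu(b)$ runs a finite Markov chain, so its long-run expected frequencies of $(s,a;k)$ exist. They satisfy (1) because each context is independent of the current state. They satisfy (2) because they are frequencies. They satisfy (3) and the added constraints because exactly $B_k$ arms are pulled in context $k$. Their objective value is $\mu(b)$, so

$$\mathrm{LP}(b)\ge\mu(b).\tag{5}$$

**Definition 4.3 (Mitosis).** Fix $c>0$. Allocations already pulled are *candidates*, and the rest form the *StemArm*. In round $t=1,2,\dots$, a candidate with $n$ earlier pulls and empirical mean $\hat\mu$ has index $\hat\mu+c\sqrt{(\log t)/n}$. The StemArm, if nonempty, has index $\max_{b\in\mathrm{StemArm}}\mathrm{LP}(b)$. Mitosis selects a largest index. A selected candidate is pulled. A selected StemArm splits out a member of largest LP value, which is pulled and becomes a candidate.

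The StemArm's choice of member ignores the oracle, so the order $b^1,b^2,\dots$ in which allocations leave it can be fixed in advance. Let $N_T(b)$ count the pulls of $b$ in the first $T$ rounds, and let $\mathcal A_T$ be the set of suboptimal allocations pulled in those rounds. The regret is the sum of the gaps of these $T$ pulls:

$$R(T)=\sum_{b\in\mathcal A_T}N_T(b)\,\Delta(b).$$

The noise is *$\sigma$-sub-Gaussian* if $\mathbb E\,e^{\lambda\epsilon_{b,1}}\le e^{\lambda^2\sigma^2/2}$ for all $b$ and all real $\lambda$.

**Theorem 2 (No-Regret of Mitosis).** *There is a random variable $D$, not depending on $T$, such that on every run and for every $T$,*

$$R(T)\le\sum_{b\in\mathcal A_T}\left(\frac{4c^2\log T}{\Delta(b)}+\Delta(b)\right)+\Delta_{\max}D.\tag{6}$$

*(a) For every $c>0$, almost surely $D<\infty$ and $R(T)=O\bigl(\sum_{b\in\mathcal A_T}\log T/\Delta(b)\bigr)$.*

*(b) If the noise is $\sigma$-sub-Gaussian and $c^2\ge8\sigma^2$, then $\mathbb E D<1$. Hence*

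$$\mathbb E R(T)\le\mathbb E\sum_{b\in\mathcal A_T}\left(\frac{4c^2\log T}{\Delta(b)}+\Delta(b)\right)+\Delta_{\max}.$$

*Moreover, $\mathbb E[N_T(b)]\,\Delta(b)\le 4c^2\log T/\Delta(b)+2\Delta(b)$ for each suboptimal $b$.*

The proof is in Appendix A.

**Remark.** Tang et al. write their bound as $R(T)=\sum_{b\in\mathcal A}\mathbb E[N_T(b)]\Delta(b)=O(\sum_{b\in\mathcal A}\log T/\Delta(b))$, although the set $\mathcal A$ of pulled allocations is random. Theorem 2 covers each reading of this formula: along a run, in expectation, and term by term.

By Hoeffding's lemma, bounded outputs are sub-Gaussian, and a simulation of finite length has bounded outputs. The setting of UCB1, with outputs in $[0,1]$ and $c=\sqrt2$, is part (b) with $\sigma=1/2$. There we recover the usual leading term $8\log T/\Delta(b)$. Appendix B shows that a bound in expectation needs conditions on both the tails and $c$.

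## Appendix A: Proof of Theorem 2

We use two classical facts about a sum $S_n$ of $n$ i.i.d. mean-zero random variables.

- If the variance is finite, then $S_n=O(\sqrt{n\log\log n})$ almost surely (Hartman and Wintner, 1941).
- If the summands are $\sigma$-sub-Gaussian, then $\Pr[|S_n|>y]\le2e^{-y^2/(2n\sigma^2)}$ for $y\ge0$ (the Chernoff bound).

*Proof.* Put $S_n(b)=\epsilon_{b,1}+\dots+\epsilon_{b,n}$. Call round $t$ *good* if

$$|S_n(b^j)|\le c\sqrt{n\log t}\qquad\text{for every allocation }b^j\text{ and every }n\ge1\text{ with }j+n\le t.$$

Let $D$ be the total number of rounds that are not good.

**Good rounds.** Suppose $b^j$ has $n\ge1$ pulls before round $t$. Each of $b^1,\dots,b^{j-1}$ has also used a round, so $j+n\le t$. In a good round, therefore, every candidate $b$ with $n$ earlier pulls satisfies

$$\mu(b)\le\text{index of }b\le\mu(b)+2c\sqrt{(\log t)/n}.$$

By (5), the StemArm's index is also at least the mean of each of its members. So the selected index is at least $\mu^\star$.

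If a good round $t\le T$ selects a suboptimal candidate $b$ with $n$ earlier pulls, it follows that $\Delta(b)\le2c\sqrt{(\log T)/n}$, that is, $n\le4c^2\log T/\Delta(b)^2$. Counting also its first pull, $b$ is pulled in at most

$$1+\frac{4c^2\log T}{\Delta(b)^2}\tag{7}$$

good rounds up to time $T$. Every other round costs at most $\Delta_{\max}$. This proves (6).

**Part (a).** Since $\mathcal B_0$ is finite, almost surely there is a finite $C$ with $|S_n(b)|\le C\sqrt{n\log\log(n+2)}$ for all $b$ and $n$. Round $t$ is good once $C^2\log\log(t+2)\le c^2\log t$, so $D<\infty$. If $\mathcal A_T$ is empty, then $R(T)=0$. Otherwise (6) and $\Delta(b)\le\Delta_{\max}$ give

$$R(T)\le\bigl(4c^2\log T+(1+D)\Delta_{\max}^2\bigr)\sum_{b\in\mathcal A_T}\frac1{\Delta(b)}.$$

**Part (b).** Round $1$ is good. For $t\ge2$, goodness involves fewer than $t^2/2$ pairs $(j,n)$, and each fails with probability at most $2t^{-c^2/(2\sigma^2)}\le2t^{-4}$. Hence $\mathbb ED\le\sum_{t\ge2}t^{-2}<1$. Taking expectations in (6) gives the bound on $\mathbb ER(T)$. The last claim follows because $N_T(b)$ is at most (7) plus $D$. ∎

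## Appendix B: Remarks on the Noise

Theorems 1 and 2 do not depend on this appendix.

**Finite variance does not suffice in expectation.** Take $N=K=B=1$ and an arm that is always active, with reward equal to its action. The allocations are $0$ and $1$, and $\mathrm{LP}(b)=\mu(b)=b$. Let the oracle be exact at $0$. Then the index representing $0$, whether its own or the StemArm's, is never negative.

Give allocation $1$ symmetric noise with $\Pr[|\epsilon|>y]=y^{-3}$ for $y\ge1$. This noise has variance $3$. With probability $\frac12(1+c\sqrt{\log T})^{-3}$, the first output is below $-c\sqrt{\log T}$. The index of allocation $1$ then stays negative through round $T$, and $R(T)=T-1$. So $\mathbb ER(T)=\Omega(T/\log^{3/2}T)$ for every $c$, while $\sum_{b\in\mathcal A_T}\log T/\Delta(b)\le\log T$.

This weakness of empirical means under heavy tails is well known (Bubeck et al., 2012). A similar argument from one bad sample appears in Simchi-Levi et al. (2022).

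**The constant $c$ cannot be arbitrary in expectation.** In the same instance, let the noise at $1$ be uniform on $\{-2,2\}$, and put $n=\lfloor c^2\log T\rfloor+1$. With probability $2^{-n}$, the first $n$ outputs all equal $-1$. In that event the index is negative from the $n$th pull through round $T$, so $R(T)\ge T-n$. Hence $\mathbb ER(T)=\Omega(T^{1-c^2\log2})$. Salomon et al. (2011) analyze this effect for ordinary UCB.

**Every $c^2>2\sigma^2$ suffices.** The standard peeling argument (Bubeck, 2010) extends part (b) to this range, with a larger additive constant. Doob's maximal inequality, applied to $e^{\pm\lambda S_n}$, gives

$$\Pr\Bigl[\max_{n\le z}|S_n|>y\Bigr]\le2e^{-y^2/(2z\sigma^2)}.$$

Choose $1<\eta<c^2/(2\sigma^2)$. Apply this bound to each block $\eta^\ell\le n<\eta^{\ell+1}$, with $z=\eta^{\ell+1}$ and $y=c\sqrt{\eta^\ell\log t}$. Round $t$ then fails to be good with probability at most

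$$2|\mathcal B_0|\,(1+\log_\eta t)\,t^{-c^2/(2\sigma^2\eta)}.$$

This is summable in $t$. So $\mathbb ED<\infty$, and (6) again gives logarithmic expected regret.
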